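# Corralling Stochastic Bandit Algorithms with Few Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the regret of a corralling algorithm depends on the number of times it may copy or restart its base algorithms, when these are stable under importance weighting. Suppose base algorithm $i$ has a stable regret bound of about $H_i\log t$ and may be started $m=o(\log T)$ times. We show that the optimal regret is $(1+o(1))\frac{\log^2T}{2m}\sum_{i\ne i^*}H_i$, whatever the gaps. For $\frac12$-stable algorithms with regret $\sqrt{kt\log t}$, a base algorithm with gap $\Delta$ costs $\Theta(k\log^2T/(m\Delta))$ over a wide range of $m$. If it receives importance-weighted feedback and is never restarted, it costs $\Theta(k\log^4T/\Delta)$.

## 1 Introduction

We consider a master algorithm that selects one of $K$ stochastic bandit algorithms in each round and plays the arm it proposes. The master knows only a regret guarantee for each of these base learners. It should do nearly as well as the learner $i^*$ that holds the best arm, and spend little on any learner $i$ whose best arm is worse by a gap $\Delta_i$.

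Arora, Marinov and Mohri (2021), henceforth AMM, gave two such masters for learners with regret of order $\sqrt{k_it\log t}$. The first runs $\Theta(\log T)$ copies of each learner and spends $O(k_i\log^2T/\Delta_i)$ on learner $i$. They asked whether $\log^2T$ has a matching lower bound. The second keeps one copy, assumes that the learners are stable under importance weighting, and has a $\log^5T$ factor in its bound. They suggested that its true cost may be $O(k_i\log T/\Delta_i)$.

The second master also restarts its learners repeatedly, so both masters consume many fresh runs of each learner. This matters in AMM's motivating application, where the learners belong to advertisers or banks and cannot readily be duplicated or reset. In AMM's experiments the learners are never restarted. We determine what can be guaranteed when the number of runs is limited.

**Related work.** Corralling and stability were introduced by Agarwal et al. (2017). The closest lower bounds are those of AMM. Their Theorem 3.1 concerns learners without anytime guarantees. Their Theorem 4.3 concerns one specific master with a single copy, and exploits the heavy regret tails of anytime algorithms (Salomon and Audibert, 2011; see also Fan and Glynn, 2021). Our hard learners refine AMM's idea of a learner that imitates a poor one for a random time. The difficulty is to make such a learner stable. The lower bounds of Pacchiano et al. (2020) and Marinov and Zimmert (2021) concern model selection without a fixed gap between learners.

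Cutkosky, Das and Purohit (2020) obtain logarithmic gap-dependent regret from high-probability guarantees. When the guarantees hold only in expectation, they too duplicate the learners. Dann, Wei and Zimmert (2023) obtain best-of-both-worlds bounds from a stronger notion of stability, and remark that the strengthening is crucial. We know of no earlier lower bound relating gap-dependent regret to the number of runs of stable learners.

**Contributions.** Section 3 proves lower bounds, and Section 4 gives a master that matches them. The table shows the optimal regret spent on a suboptimal learner by a master that must also do well when that learner is best. Here $\rho$ is the largest importance weight so far.

| Guarantee of the learner | Runs $m$ | Optimal cost |
|---|---|---|
| $\rho\,H\log t$ | $o(\log T)$ | $(1+o(1))\,H\log^2T/(2m)$ |
| $\sqrt{\rho\,kt\log t}$ | $11\le m\le\frac{\log T}{5\log\log T}$ | $\Theta(k\log^2T/(m\Delta))$ |
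| $\sqrt{\rho\,kt\log t}$ | $1$ | $\Theta(k\log^4T/\Delta)$ |
| $\sqrt{\rho\,kt}$ | $1$ | $\Theta(k\log^3T/\Delta)$ |
| $\sqrt\rho\,t^\alpha$, $\frac12<\alpha<1$ | $1$ | $\Theta(T^{2\alpha-1}/\Delta)$ |

The first two lower bounds allow the master to send arbitrary feedback. They give a $\log^2T$ lower bound for any bounded number of runs, and show that logarithmic regret needs $\Omega(\log T)$ runs even for stable learners. The last three concern importance-weighting masters and follow from one formula. We also show that such a master cannot combine AMM's stochastic and adversarial guarantees without restarts.

## 2 Preliminaries

Each learner $\mathcal A_1,\dots,\mathcal A_K$ has finitely many arms. Playing arm $a$ yields an independent reward in $[0,1]$ with mean $\mu(a)$. An *instance* $\nu$ consists of the reward distributions and the learners.

A *run* of a learner is a freshly initialized copy with its own randomness. Making a copy and restarting both open a new run. An *$m$-run master* opens at most $m$ runs of each learner, and in each round plays the proposal of one run. It knows the horizon $T$, but it cannot read or duplicate the state of a run. A run is told whether its proposal was played.

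**Notation.** Let $\mu_i$ be the largest mean available to $\mathcal A_i$. We assume that $\mu^*=\max_i\mu_i$ is attained by a unique $i^*$, and put $\Delta_i=\mu^*-\mu_i$. The regret is $R(T)=\sum_{t\le T}(\mu^*-\mu(a_t))$, where $a_t$ is the arm played. The part incurred while selecting $\mathcal A_i$ is $\mathrm{Cost}_i(T)$. We write $\log_+=\max(\log,0)$, and $C$ denotes universal constants. Asymptotic statements fix the instance and let $T\to\infty$.

**Stability.** In an *importance-weighted step*, a run is told a weight $w\in(0,1]$ and proposes an arm. With probability $w$ the arm is played and the run sees its reward. A *schedule* chooses $w_1,w_2,\dots$ from its own randomness and the past plays and rewards. Let $\rho_t=\max_{s\le t}1/w_s$. Let $R_i(t)$ be the sum of $\mu_i-\mu(a)$ over the first $t$ proposals, played or not.

**Definition 2.1.** $\mathcal A_i$ is *$(\gamma,\bar R_i)$-stable* if $\mathbb E R_i(t)\le\mathbb E[\rho_t^\gamma]\,\bar R_i(t)$ for every schedule and every $t$.

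This is AMM's Definition 5.1, required at all times. As there, it is relative to the reward distributions at hand. We use two conditions, with parameters known to the master.

- **(Log)** $\gamma=1$ and $\bar R_i(t)=H_i\log(et)+2$, where $H_i>0$.
- **(Sqrt)** $\gamma=\frac12$ and $\bar R_i(t)=\sqrt{t\kappa_i(t)}$, where $\kappa_i\ge1$ is nondecreasing and $\kappa_i(t)/t$ is nonincreasing.

AMM's main example is (Sqrt) with $\kappa_i(t)=k_i\log(et)$. Condition (Log) is its instance-dependent counterpart. For example, take UCB-I with a clock that counts all steps. An arm with gap $d$ is proposed at most $(1+8\log t/d^2)\,\mathbb E\rho_t$ times in expectation before it has been played more than $8\log t/d^2$ times. By the analysis of Auer, Cesa-Bianchi and Fischer (2002), it is proposed at most $\pi^2/3$ more times in expectation. So (Log) holds with $H=\sum 8/d$, summed over the suboptimal arms.

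A master is *importance-weighting* if, in every round, the current run of each learner takes an importance-weighted step whose weight is its probability of being selected.

## 3 Lower bounds with a limited number of runs

Following Lai and Robbins (1985), call a master *consistent* if its expected regret is $o(T^a)$ for all $a>0$ on every instance satisfying (Log) with the given $H_1,\dots,H_K$.

The construction is as follows. We give a suboptimal learner a new best arm, and let it hide that arm until the master has paid regret about $HY^2/2$ for it, where $Y$ is a standard exponential variable. This learner is stable, because a master that rarely plays it makes $\rho_t$ large. Paying $x/m$ for each of $m$ runs leaves the arm hidden with probability about $e^{-\sqrt{2mx/H}}$. A consistent master must reduce this probability to about $1/T$.

**Theorem 3.1.** *Let $\nu$ satisfy (Log), let $i\neq i^*$ and let $0<\xi\le1-\mu^*$. There is an instance $\nu'$ satisfying (Log) with the same parameters such that, for all $T$, all $m$ and every $m$-run master,*
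$$\Big(1+\frac\xi{\Delta_i}\Big)\mathbb E_\nu\mathrm{Cost}_i(T)\ \ge\ \frac{H_i}{2m}\log_+^2\frac{\xi T}{\mathbb E_{\nu'}R(T)}-\frac m{2H_i}.$$
*Consequently, if $\mu^*<1$ and $m=m(T)=o(\log T)$, every consistent $m$-run master satisfies*
$$\mathbb E_\nu R(T)\ \ge\ (1-o(1))\,\frac{\log^2T}{2m}\sum_{i\ne i^*}H_i .$$

The bound holds on $\nu$ itself, even if all of its learners are UCB-I. It places no restriction on the feedback, which may be rescaled, withheld or falsified.

For (Sqrt) we use the instance $\nu_0$ in which every learner has one arm. The mean is $\frac12$ for $\mathcal A_1$ and $\frac12-\Delta_i$ for $i\ge2$, where $0<\Delta_i\le\frac18$.

**Theorem 3.2.** *Let $\kappa_i(t)=k_i\log(et)$ and $i\ge2$. There is an instance $\nu'$ satisfying (Sqrt) such that, for all $T$, all $m$ and every $m$-run master,*
$$\mathbb E_{\nu_0}\mathrm{Cost}_i(T)\ \ge\ \frac{k_i}{16\,m\Delta_i}\log_+^2\frac{\Delta_iT}{\mathbb E_{\nu'}R(T)}-m .$$

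Thus, for $m=o(\log T)$, even a guarantee of $O(T^{0.99})$ on $\nu'$ forces a cost of $\Omega(k_i\log^2T/(m\Delta_i))$ on $\nu_0$.

### 3.1 Lower bounds without restarts

With a single run, one small weight inflates $\rho_t$ for the rest of the game. A learner can exploit this at every time scale, and the losses compound. The resulting price is
$$\Gamma_i(T)=\Big(\sum_{t=1}^T\frac{\kappa_i(t)^{1/3}}t\Big)^3 .$$
For $\kappa(t)=k$, $k\log(et)$ and $t^{2\alpha-1}$, this has order $k\log^3T$, $k\log^4T$ and $T^{2\alpha-1}$ respectively.

**Theorem 3.3.** *Let $i\ge2$, and suppose $\kappa_i(t)/t^{1-\beta}$ is eventually nonincreasing for some $\beta>0$. There is an instance $\nu'$ satisfying (Sqrt) with the following property. For every $M\ge1$ and all large $T$, every importance-weighting $1$-run master with $\mathbb E_{\nu'}R(T)\le M\bar R_i(T)$ satisfies*
$$\mathbb E_{\nu_0}\mathrm{Cost}_i(T)\ \ge\ c\,\Gamma_i(T)/\Delta_i,$$
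*where $c>0$ depends only on $M$ and $\beta$.*

AMM's second master also has regret $\tilde O(\sqrt T)$ against adversarial rewards. Without restarts this is lost. In the next statement, regret and stability on a fixed reward sequence are measured against the best fixed arm.

**Proposition 3.4.** *Suppose an importance-weighting $1$-run master has expected regret at most $F$, where $F\ge1$, on two one-armed learners with constant rewards $\frac12$ and $0$. Then there are a fixed reward sequence of length $T$ and two learners, $(\frac12,\sqrt t)$-stable on it, for which its expected regret is at least $\frac12\lfloor T/(256F)\rfloor$.*

The proofs are in Appendix A.

## 4 Corralling by probing

### 4.1 Algorithm and main results

We run Tsallis-INF (Zimmert and Seldin, 2021) over the learners, and give each learner a floor on its selection probability. The floor drops when the learner falls sufficiently far behind the master. Adding explicit exploration to an adversarial algorithm follows Seldin and Slivkins (2014). We use no increasing step sizes or negative regret. Instead, the thresholds ensure that $\mathbb E\rho_T^\gamma$ for the best learner is controlled by its own regret, which stability controls in turn.

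Each learner has one current run, divided into stages $l=0,1,\dots$. Its floor in stage $l$ is $q_l$, where $q_0>q_1>\cdots$ and $Kq_0\le\frac14$. A *retired* learner keeps its last run and has floor $0$ and no further stages. The *age* of a run is the number of steps it has taken.

> **Algorithm 1.** Each stage begins with $X_i=N_i=0$. In round $t$:
>
> 1. Let $q_{t,i}$ be the floors and $p_t$ the current distribution of Tsallis-INF. Tell each learner its weight $w_{t,i}=q_{t,i}+(1-\sum_jq_{t,j})\,p_{t,i}$.
> 2. With probability $q_{t,i}$, select learner $i$. This is a *probe*, with indicator $P_{t,i}$. With the remaining probability, select a learner from $p_t$.
> 3. Observe the reward $r_t$. If there was no probe, update Tsallis-INF with the loss $1-r_t$.
> 4. For each learner not retired, add $(q_{t,i}-P_{t,i})r_t$ to $X_i$ and $q_{t,i}$ to $N_i$. If $X_i\ge b_i$, its stage is completed.

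The threshold $b_i\ge0$ depends on the stage, and is nondecreasing in the age and in $N_i$. Appendix B specifies the floors, the thresholds and the rules for restarting and retiring. None of them uses the gaps.

**Theorem 4.1.** *Let $m=o(\log T)$. Algorithm 1 can be tuned as an $m$-run master so that, on every instance satisfying (Log),*
$$\mathbb ER(T)\ \le\ (1+o(1))\,\frac{\log^2T}{2m}\sum_{i\ne i^*}H_i .$$

Let $G$ be the total regret of the $T$ proposals that $\mathcal A_{i^*}$ makes inside Algorithm 1.

**Theorem 4.2.** *Under (Sqrt), Algorithm 1 can be tuned to achieve either bound below, together with $\mathbb EG\le11\sqrt K\,\bar R_{i^*}(T)$.*

*(a) With one run, for all $T\ge2$,*
$$\mathbb ER(T)\le C\sum_{i\ne i^*}\frac{\Gamma_i(T)}{\Delta_i}+6\,\mathbb EG .$$

*(b) If $\kappa_i(t)=k_i\log(et)$ and $11\le m\le\log T/(5\log\log T)$, then with $m$ runs, for all large $T$,*
$$\mathbb ER(T)\le C\sum_{i\ne i^*}\frac{k_i\log^2T}{m\Delta_i}+6\,\mathbb EG .$$

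### 4.2 Discussion of tightness

Theorems 3.1 and 4.1 agree, including the constant, on every instance with $\mu^*<1$. Unlike the Lai–Robbins constant, this one depends only on the guarantees given to the master.

On $\nu_0$ we have $G=0$, so Theorem 4.2(b) matches Theorem 3.2 up to a universal factor. Now suppose all learners share a function $\kappa$ as in Theorem 3.3. Then $\Gamma(T)\le\kappa(T)\log^3(eT)=o(\bar R(T))$, so the master of Theorem 4.2(a) meets the hypothesis of Theorem 3.3 with $M=O(\sqrt K)$. These two bounds therefore match for fixed $K$.

In our notation, AMM's Theorem 5.2 spends $O(\kappa_i(T)\log^5T/\Delta_i)$ on learner $i$. Theorem 4.2(a) saves at least a factor of order $\log^2T$ and never restarts. In exchange, its bound on $\mathbb EG$ has a factor $\sqrt K$, and it has no adversarial guarantee. Proposition 3.4 shows that the second loss is unavoidable.

## 5 Conclusion

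Stability does not remove the need for fresh runs. Logarithmic regret requires $\Omega(\log T)$ of them, and with fewer we have identified the optimal trade-off. In particular, the rate $k_i\log T/\Delta_i$ cannot be derived from stability for a master that never restarts.

Our lower bounds do not restrict AMM's algorithms as analyzed, since these may use $\log T$ runs or more. They also do not apply to a master that knows more about its learners than their stability bounds. Under (Sqrt), we have not determined the optimal cost for $2\le m\le10$.

## Appendix A. Proofs from Section 3

### A.1 A stable learner that sleeps

Fix $\nu$, $i\ne i^*$, $\xi\in(0,1-\mu^*]$ and $h>0$. Give learner $i$ a new arm $\star$ with mean $\mu^*+\xi$. For its old arms put $g(a)=\mu^*+\xi-\mu(a)$, and let $\delta=\max_ag(a)\le1$. Define
$$\phi(x)=\sqrt{h^{-2}+2x/h}.$$

Each run of the new learner draws $Y\sim\mathrm{Exp}(1)$ and keeps the sum $x$ of $g(a)$ over its played proposals. While $\phi(x)<Y$, it is *asleep* and behaves exactly as $\mathcal A_i$ would. Afterwards it always proposes $\star$. Let $\nu'$ be the resulting instance.

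**Lemma A.1.** *Let $A=\delta+h\log(et)$. Under every schedule, the new learner satisfies*
$$\mathbb ER_i(t)\le\mathbb E\min\{\delta t,\,A\rho_t\}+\delta .$$

*Proof.* Consider a sleeping step $s$. Let $y_s=\phi(x)$ be the current level, $g_s$ the gap of the proposal, and $z=\phi(x+g_s)-y_s$. Then $z(2y_s+z)=2g_s/h$. Since $y_s\ge1/h$, we have $z\le1$.

Given the history and the proposal, $Y-y_s$ is standard exponential. So $s$ is the last sleeping step with conditional probability $w_s\pi_s$, where $\pi_s=1-e^{-z}\ge z/(1+z)$. If $y_s\le\log t$, then
$$g_s/\pi_s\le g_s+g_s/z=g_s+h(y_s+z/2)\le A,$$
and hence $g_s\le A\rho_s\,w_s\pi_s$.

Let $\mathcal S$ be the set of sleeping steps $s\le t$ with $y_s\le\log t$ and $A\rho_s\le\delta t$. Let $\tau$ be the last sleeping step, if there is one. Summing over $s$ gives
$$\mathbb E\sum_{s\in\mathcal S}g_s\le\mathbb E\big[A\rho_\tau\mathbf 1\{\tau\in\mathcal S\}\big].$$

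Let $E$ be the event that some sleeping step $s\le t$ has $A\rho_s>\delta t$. Then
$$R_i(t)\le\sum_{s\in\mathcal S}g_s+\delta t\,\mathbf 1_E+\delta t\,\mathbf 1\{Y>\log t\}.$$
The events $E$ and $\{\tau\in\mathcal S\}$ are disjoint. On the first, $\delta t=\min\{\delta t,A\rho_t\}$. On the second, $A\rho_\tau\le\min\{\delta t,A\rho_t\}$. Finally, $\mathbb P(Y>\log t)=1/t$. ∎

**Lemma A.2.** *Every $m$-run master satisfies*
$$\Big(1+\frac\xi{\Delta_i}\Big)\mathbb E_\nu\mathrm{Cost}_i(T)\ge\frac h{2m}\log_+^2\frac{\xi T}{\mathbb E_{\nu'}R(T)}-\frac m{2h}.$$

*Proof.* Execute the master on $\nu$. Let $x_c$ be the sum of $g(a)$ over the plays of the $c$-th run of $\mathcal A_i$, with $x_c=0$ if that run is never opened. Execute the master on $\nu'$ with the same randomness and with independent $Y_1,\dots,Y_m$.

If $Y_c>\phi(x_c)$ for all $c$, then no run wakes, and by induction on the rounds the two executions coincide. Every round then costs at least $\xi$ on $\nu'$. Put $\bar x=\mathbb E_\nu\sum_cx_c$. Jensen's inequality and the concavity of $\phi$ give
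$$\frac{\mathbb E_{\nu'}R(T)}{\xi T}\ge\mathbb E_\nu e^{-\sum_c\phi(x_c)}\ge e^{-m\phi(\bar x/m)}=e^{-\sqrt{m^2/h^2+2m\bar x/h}}.$$
Solve for $\bar x$, and use $g(a)\le(1+\xi/\Delta_i)(\mu^*-\mu(a))$. ∎

**Proof of Theorem 3.1.** Take $h=H_i$. Since $\delta\le1\le\rho_t$, Lemma A.1 shows that $\nu'$ satisfies (Log). Lemma A.2 is the first claim. The instance $\nu'$ does not depend on $T$, so for a consistent master the logarithm is at least $(1-o(1))\log T$. Also $m=o(\log^2T/m)$. Sum over $i$ and let $\xi\to0$. ∎

**Proof of Theorem 3.2.** Take $\nu=\nu_0$, $\xi=\Delta_i$ and $h=k_i/(4\Delta_i)$. Then $\delta=2\Delta_i\le\frac14$ and $\delta A\le\frac9{16}k_i\log(et)$. Bounding the minimum in Lemma A.1 by the geometric mean gives
$$\mathbb ER_i(t)\le\tfrac34\,\mathbb E[\sqrt{\rho_t}]\,\bar R_i(t)+\tfrac14\le\mathbb E[\sqrt{\rho_t}]\,\bar R_i(t).$$
So $\nu'$ satisfies (Sqrt), and Lemma A.2 gives the claim. ∎

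### A.2 Proof of Theorem 3.3

We drop the index $i$ from $\Delta$, $\kappa$ and $\bar R$. Put $u_0=0$ and $u_t=4\Delta\sqrt{t/\kappa(t)}$. This sequence is nondecreasing and unbounded.

**The learner.** Add an arm $\star$ with mean $\frac12+\Delta$. The new learner starts asleep. At step $t$, on being told $w_t$, a sleeping learner stays asleep with probability
$$\pi_t=\frac{u_{t-1}+v_t}{u_t+v_t},\qquad v_t=w_t^{-1/2}.$$
It proposes the old arm while asleep and $\star$ afterwards. This defines $\nu'$.

**Stability.** Let $\tau$ be the first step at which it is awake. Since $\pi_tu_t-(1-\pi_t)v_t=u_{t-1}$, the process $u_t\mathbf 1\{\tau>t\}-v_\tau\mathbf 1\{\tau\le t\}$ is a martingale started at $0$. Hence $u_t\,\mathbb P(\tau>t)\le\mathbb E\sqrt{\rho_t}$, and
$$\mathbb ER_i(t)=2\Delta\sum_{s\le t}\mathbb P(\tau>s)\le\mathbb E[\sqrt{\rho_t}]\sum_{s\le t}\frac12\sqrt{\frac{\kappa(s)}s}\le\mathbb E[\sqrt{\rho_t}]\,\bar R(t).$$

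**A constraint on the weights.** From now on, $w_t$ is the weight of learner $i$ in an execution on $\nu_0$, and $\Pi=\prod_{t\le T}\pi_t$. Coupling as in Lemma A.2 gives $\mathbb E_{\nu'}R(T)\ge\Delta T\,\mathbb E\Pi$. Since $u_T=4\Delta T/\bar R(T)$, the hypothesis yields $\mathbb E[u_T\Pi]\le4M$.

Choose $t_0$ such that $u_{t_0}\ge1$ and $u_t/t^{\beta/2}$ is nondecreasing for $t\ge t_0$. As $v_t\ge1$, we have $\prod_{t\le t_0}\pi_t\ge1/(1+u_{t_0})\ge1/(2u_{t_0})$. For $t>t_0$,
$$\log\frac{\pi_tu_t}{u_{t-1}}=\int_{u_{t-1}}^{u_t}\frac{v_t}{u+v_t}\,\frac{du}u\ \ge\ \frac1{1+u_t\sqrt{w_t}}\cdot\frac\beta{2t}.$$
The sum of the left side over $t_0<t\le T$ is at most $\log(2u_T\Pi)$. Put $x_t=1+u_t\sqrt{\mathbb Ew_t}$. Jensen's inequality on both sides gives
$$\sum_{t_0<t\le T}\frac1{t\,x_t}\le B:=\frac{2\log(8M)}\beta.\tag{1}$$

**The cost.** Let $J=\{t\in(t_0,T]:x_t>2\}$. On $J$ we have $\mathbb Ew_t\ge x_t^2/(4u_t^2)=\kappa(t)x_t^2/(64\Delta^2t)$. Also $\mathbb E\,\mathrm{Cost}_i(T)=\Delta\sum_t\mathbb Ew_t$. By Hölder's inequality and (1),
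$$\Big(\sum_{J}\frac{\kappa(t)^{1/3}}t\Big)^3\le\Big(\sum_J\frac{\kappa(t)x_t^2}t\Big)\Big(\sum_J\frac1{tx_t}\Big)^2\le64B^2\Delta\,\mathbb E\,\mathrm{Cost}_i(T).\tag{2}$$

It remains to compare the sum over $J$ with $Z(T)$, where $Z(s)=\sum_{t\le s}\kappa(t)^{1/3}/t$. By (1), the sum of $1/t$ over $(t_0,T]\setminus J$ is at most $2B$. Let $D=e^{2B+1}$ and $T'=\lfloor T/D\rfloor$. For large $T$, the sum of $1/t$ over $(T',T]$ is at least $2B$. Since $\kappa$ is nondecreasing and $Z$ is unbounded, for large $T$,
$$\sum_J\frac{\kappa(t)^{1/3}}t\ge Z(T')-Z(t_0)\ge\frac{Z(T')}2\ge\frac{Z(T)}{4D}.$$
The last step uses that the terms of $Z$ are nonincreasing. Substituting in (2) completes the proof. ∎

### A.3 Proof of Proposition 3.4

Let $s=\lfloor T/(256F)\rfloor$, which we may assume is positive. Give the second learner a new arm with reward $0$ up to round $s$ and $1$ afterwards. The learner proposes its old arm up to round $s$. In each later round it proposes the old arm with probability $\pi=\frac12\min\{1,\sqrt{\rho_s/T}\}$, and the new arm otherwise. Its regret is zero up to time $s$. At a later time $t\le T$, its expected regret is at most $t\,\mathbb E\pi\le\mathbb E[\sqrt{\rho_t}]\sqrt t$. So it is stable.

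The first $s$ rounds are distributed as in the original instance, so $\mathbb E\sum_{t\le s}w_{t,2}\le2F$. With probability at least $\frac12$ this sum is at most $4F$, and then $\rho_s\ge s/(4F)$. Hence $\mathbb E\pi\ge\frac18\sqrt{s/(FT)}$.

Relative to the new arm, the master gains at most $s/2$ in the first $s$ rounds. In each later round its conditional expected loss is at least $\pi$, whichever learner it selects. Its expected regret is therefore at least $\frac1{16}\sqrt{sT/F}-s/2\ge s/2$. ∎

## Appendix B. Proofs from Section 4

### B.1 Auxiliary lemmas

We use the following published result, with its constants merged.

**Theorem B.1** (Zimmert and Seldin, 2021, Theorem 1). *Run Tsallis-INF with importance-weighted estimators for $T$ rounds against an adaptive adversary with losses in $[0,1]^K$. Let $I_t$ be its actions and $\mathrm{Reg}=\max_i\mathbb E\sum_t(\ell_{t,I_t}-\ell_{t,i})$. Suppose $\Delta\in[0,1]^K$ has a unique zero $i^*$, and $\mathrm{Reg}\ge\mathbb E\sum_t\Delta_{I_t}-D$ for some $D\geq0$. Then $\mathrm{Reg}\le C\sum_{i\ne i^*}\log(eT)/\Delta_i+D$.*

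Let $g_{t,i}$ be $\mu^*$ minus the mean of learner $i$'s proposal in round $t$, and let $\bar g_t=\sum_iw_{t,i}g_{t,i}$. Given the past and the proposals, the increment $d=(q_{t,i}-P_{t,i})r_t$ satisfies
$$d\le q_{t,i},\qquad\mathbb Ed=q_{t,i}(g_{t,i}-\bar g_t),\qquad\mathbb Ed^2\le q_{t,i}.\tag{3}$$

Let $Q_i=\sum_tq_{t,i}$. Let $\Sigma_i$ be the sum of $b_i+1$ over all stages of all runs of learner $i$, with $b_i$ evaluated in the last round of the stage.

**Lemma B.2.** *Suppose that surely $\Sigma_i\le U_i+\zeta\Delta_iQ_i$ for all $i\ne i^*$, with constants $U_i$ and $0\le\zeta\le\frac12$. Then*
$$(1-2Kq_0)\,\mathbb ER(T)\le\sum_{i\ne i^*}\Big(\frac{U_i}{1-\zeta}+\frac{C\log(eT)}{\Delta_i}\Big)+3\,\mathbb EG .$$

*Proof.* Probes of $i^*$ cost at most $\mathbb EG$. Probes of $i\ne i^*$ cost $D_i=\mathbb E\sum_tq_{t,i}g_{t,i}\ge\Delta_i\mathbb EQ_i$. Every stage ends with $X_i\le b_i+1$, so (3) gives
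$$D_i-q_0\,\mathbb ER(T)\le\mathbb E\Sigma_i\le U_i+\zeta D_i .$$
Thus $D_i\le U_i/(1-\zeta)+2q_0\,\mathbb ER(T)$.

In the other rounds, Tsallis-INF faces an adaptive adversary that simulates the rest of the system. Pad its game to $T$ rounds with the losses $1-\mu_i$. Let $W$ be its expected regret relative to $\mu^*$ in the padded game. Then $W$ bounds the expected regret of the rounds without a probe, and $W\ge\mathbb E\sum_t\Delta_{I_t}$. Comparing with $i^*$ gives $\mathrm{Reg}\ge W-\mathbb EG$. Theorem B.1 with $D=\mathbb EG$ now yields $W\le C\sum_{i\ne i^*}\log(eT)/\Delta_i+2\,\mathbb EG$. Add the three contributions. ∎

To bound $\mathbb EG$, we condition on the start of a run of $\mathcal A_{i^*}$ and drop the index $i^*$. Let $g_s$ be the gap of the run's proposal at age $s$. Set $g_s=0$ once the run has been replaced, retired or cut off by the horizon. Let $\Lambda_t=1/q_l$, where $l$ is the number of stages completed by age $t$, and let $V(t)=\mathbb E\Lambda_t^\gamma$, which is finite.

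The weights of the run, continued with weight $1$ after it ends, form a schedule with $\rho_t\le\Lambda_t$. Stability therefore gives
$$\mathbb E\sum_{s\le t}g_s\le V(t)\bar R(t).\tag{4}$$

Let $G_l$ be the running sum of $g_s$ within stage $l$. By (3) and the inequality $e^x\le1+x+x^2$ for $x\le1$, for each $\theta\in(0,1]$,
$$\exp\big(\theta(X-q_lG_l-\theta N)\big)\ \text{ is a supermartingale within stage }l.\tag{5}$$

Finally, we use a discrete Grönwall inequality. For finite $V_j\ge0$ and $c_j\in[0,1)$,
$$V_j\le v+\sum_{j'\le j}c_{j'}V_{j'}\ \text{ for all }j\quad\Longrightarrow\quad V_j\le v\prod_{j'\le j}(1-c_{j'})^{-1}.\tag{6}$$
Indeed, the right side $S_j$ of the hypothesis satisfies $S_j\le S_{j-1}+c_jS_j$.

### B.2 Proof of Theorem 4.1

**Parameters.** Fix $\epsilon\in(0,\frac14]$ and let $L=(\log T)/m$, which tends to infinity. In this proof, "large" and $O(\cdot)$ may depend on $\epsilon$, $K$ and the $H_i$. Set
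$$q_l=\frac\epsilon K(1+\epsilon)^{-l},\qquad n=\Big\lceil\frac{(1+\epsilon)L}{\log(1+\epsilon)}\Big\rceil,\qquad\theta=L^{-1/2}.$$
A run *fails* when it completes $n$ stages. The learner is then restarted, or retired if this was its $m$-th run.

Let $t_0=0$ and $t_j=\lfloor e^{j\epsilon L}\rfloor$ for $j\ge1$. Let $c_j=1/(1+\epsilon)$ for $j\le\lceil3/\epsilon\rceil$, and $c_j=2^{-j}$ otherwise. At an age $a\in(t_{j-1},t_j]$, use
$$\lambda_i(a)=\bar R_i(t_j)/c_j,\qquad b_i=\epsilon\lambda_i(a)+\theta N_i .$$
The function $\lambda_i$ is nondecreasing.

**The best learner.** Let $W_l\ge0$ be the maximum of $X-q_lG_l-\theta N$ over stage $l$, including its start. By (5) and Ville's maximal inequality, $W_l$ has mean at most $1/\theta$ given the start of the stage. If the stage is completed at age $\sigma$, then $\epsilon\lambda(\sigma)\le q_lG_l+W_l$, so
$$\frac1{q_{l+1}}-\frac1{q_l}=\frac\epsilon{q_l}\le\frac{G_l}{\lambda(\sigma)}+\frac{W_l}{q_l\lambda(1)}.$$
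The sum of $1/q_l$ over the stages begun by age $t$ is at most $\Lambda_t(1+\epsilon)/\epsilon$. Summing over stages gives
$$V(t)\le\frac1{q_0}+\mathbb E\sum_{s\le t}\frac{g_s}{\lambda(s)}+\frac{1+\epsilon}{\epsilon\theta\lambda(1)}V(t).$$
Since $\lambda(1)\ge H\epsilon L$, the last coefficient is at most $\epsilon/4$ for large $L$. Applying (4) to each block $(t_{j-1},t_j]$, we obtain
$$(1-\epsilon/4)V(t_j)\le1/q_0+\sum_{j'\le j}c_{j'}V(t_{j'}).$$
The numbers $c_j/(1-\epsilon/4)$ are summable and at most $1/(1+\epsilon/2)$. By (6), $V(t)\le C_\epsilon/q_0$ for all $t$, where $C_\epsilon$ depends only on $\epsilon$.

By Markov's inequality, each run fails with conditional probability at most $C_\epsilon(1+\epsilon)^{-n}\le e^{-L}$, for large $L$. So the expected number of runs is at most $2$, and the learner is retired with probability at most $e^{-mL}=1/T$. By (4),
$$\mathbb EG\le2C_\epsilon\bar R(T)/q_0+1=O(\log T).$$

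**The other learners.** Consider a run of learner $i$ whose floors sum to $Q=q_0y$. Floors decrease within a run, so an age $a$ in stage $l<n$ satisfies $a\le y(1+\epsilon)^l\le ye^{(1+\epsilon)L}$. Its block $j$ satisfies $\log t_j\le j\epsilon L\le\log a+\epsilon L$.

Suppose first that $y\le e^{\epsilon L}$. Then $c_j=1/(1+\epsilon)$ and $\log t_j\le\epsilon l+2\epsilon L$. Since $\epsilon n\le(1+\epsilon)^2L+\epsilon$, for large $L$,
$$\sum_{\text{stages}}(\epsilon\lambda_i+1)\le(1+\epsilon)H_i\Big(\frac{\epsilon^2n^2}2+2\epsilon^2Ln\Big)+O(n)\le(1+C\epsilon)\frac{H_iL^2}2 .$$

Suppose instead that $y>e^{\epsilon L}$. Then $j\epsilon L\le(3+1/\epsilon)\log y$. For large $L$ this gives $1/c_j\le2^j\le y^{1/4}$. Moreover $\bar R_i(t_j)$, $n$ and $1/\theta$ are all $O(\log y)$. The same sum is therefore $O(y^{1/4}\log^2y)$, which is at most $\theta Q$ for large $L$.

In both cases the terms $\theta N_i$ add up to $\theta Q$. Summing over at most $m$ runs,
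$$\Sigma_i\le(1+C\epsilon)\frac{H_i\log^2T}{2m}+2\theta Q_i .$$
Apply Lemma B.2 with $\zeta=2\theta/\min_{i\ne i^*}\Delta_i$, which tends to $0$. Since $\log T=o(\log^2T/m)$, we obtain the claimed bound with the factor $1+C\epsilon+o(1)$.

Every requirement above that links $L$ to $\epsilon$ involves only $K$ and the $H_i$. We may therefore let $\epsilon$ tend to $0$ sufficiently slowly with $T$, independently of the instance. ∎

### B.3 Proof of Theorem 4.2

Let $q_l=4^{-l}/(4K)$. Each run has a maximal age $S\ge2$ and a positive nondecreasing function $\lambda$ such that $\lambda(a)/a$ is nonincreasing. With $\ell=3\log S$, its threshold in stage $l$ at age $a$ is
$$b=\sqrt{q_l}\,\lambda(a)+2\sqrt{N\ell}+2\ell .$$
Put $\Psi=\sum_{a\le S}\lambda(a)^2/a^2$.

**Lemma B.3.** *A run of learner $i\ne i^*$ whose floors sum to $Q$ contributes at most $\Delta_iQ/4+C(\Psi+\log^2S)/\Delta_i$ to $\Sigma_i$. A run of the best learner satisfies*
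$$V(t)\le4\sqrt K+\mathbb E\sum_{s\le t}g_s/\lambda(s).\tag{7}$$

*Proof.* A completed stage has $1\le X\le N\le q_lS$. So a run has $O(\log S)$ stages, and $\Lambda_t\le4\max\{K,S\}$.

Let $\sigma_l$ be the last age in stage $l$, and $q(a)$ the floor at age $a$. With $\lambda(0)=0$ we have $\lambda(a)-\lambda(a-1)\le\lambda(a)/a$. Hence
$$\sum_l\sqrt{q_l}\,\lambda(\sigma_l)\le\sum_a\frac{\lambda(a)}a\sum_{l:\,\sigma_l\ge a}\sqrt{q_l}\le2\sum_a\frac{\lambda(a)}a\sqrt{q(a)}\le2\sqrt{\Psi Q}\le\frac{\Delta_iQ}8+\frac{8\Psi}{\Delta_i}.$$
In each stage, $2\sqrt{N\ell}\le\Delta_iN/8+8\ell/\Delta_i$. This proves the first claim.

After a given number of rounds in a given stage, $N$ is deterministic. Apply (5) with $\theta=\min\{1,\sqrt{\ell/N}\}$, and take a union bound over at most $S^2$ such pairs. With probability at least $1-1/S$, the inequality $X\le q_lG_l+2\sqrt{N\ell}+2\ell$ holds throughout the run. On this event, every completed stage satisfies
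$$q_{l+1}^{-1/2}-q_l^{-1/2}=q_l^{-1/2}\le G_l/\lambda(\sigma_l).$$
Summing gives $\sqrt{\Lambda_t}\le2\sqrt K+\sum_{s\le t}g_s/\lambda(s)$. The complementary event adds at most $2\sqrt S/S\le2\sqrt K$ to $V(t)$. ∎

**Proof of (a).** Call a run of learner $i$ *final* if it uses
$$S=T,\qquad\lambda(a)=2\,\Gamma_i(T)^{1/3}\sqrt a\,\kappa_i(a)^{1/6},$$
and is never restarted or retired. For a final run, $\Psi=4\Gamma_i(T)$. Also $\Gamma_i(T)\ge\max\{1,\log^3T\}$.

For the best learner, set $\bar R(0)=0$ and note that $\bar R(s)-\bar R(s-1)\le\bar R(s)/s=\sqrt{\kappa(s)/s}$. Summation by parts and (4) give
$$\mathbb E\sum_{s\le T}\frac{g_s}{\lambda(s)}\le V(T)\sum_{s\le T}\frac{\bar R(s)-\bar R(s-1)}{\lambda(s)}\le\frac{V(T)}2 .$$
By (7), $V(T)\le8\sqrt K$. So a final run contributes at most $8\sqrt K\bar R(T)$ to $\mathbb EG$.

Give each learner a single final run, and apply Lemmas B.2 and B.3 with $\zeta=\frac14$ and $U_i=C\Gamma_i(T)/\Delta_i$. ∎

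**Proof of (b).** Let $L=\log T/(m-1)$, so that $5\log\log T\le L\le\frac1{10}\log T$. Each learner begins with *trial* runs, which use
$$S=\lfloor e^{5L}\rfloor\le\sqrt T,\qquad\lambda=32\bar R_i .$$
A trial fails when it completes $n=\lceil2L/\log2\rceil$ stages. It is then replaced by a new trial, except that the learner is retired after $m-1$ failures. A trial that reaches age $S$ without failing is replaced by a final run. At most $m$ runs are opened.

Consider a trial of the best learner. For $s\in(2^{j-1},2^j]$, $j\ge0$, we have $\lambda(s)\ge16\bar R(2^j)$. So (4), (6) and (7) give
$$V(S)\le4\sqrt K\,(16/15)^{2+\log_2S}\le5\sqrt K\,e^{L/2}.$$
Failure requires $\sqrt{\Lambda_S}\ge2\sqrt Ke^{2L}$, so it has conditional probability at most $e^{-L}$ for large $T$. The expected number of trials is at most $2$, and retirement has probability at most $1/T$. Hence
$$\mathbb EG\le2S+1+8\sqrt K\bar R(T)\le11\sqrt K\bar R(T).$$

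For $i\ne i^*$, each trial has $\Psi+\log^2S\le Ck_iL^2$. A final run is opened only if
$$Q_i\ge q_nS\ge e^L/(32K)\ge\log^5T/(32K).$$
For large $T$, its fixed term $C\Gamma_i(T)/\Delta_i=O(\log^4T)$ in Lemma B.3 is then at most $\Delta_iQ_i/4$. So Lemma B.2 applies with $\zeta=\frac12$ and $U_i=Cmk_iL^2/\Delta_i$. Since $mL^2\le2\log^2T/m$, the bound follows. ∎
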